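# The Non-Convex Cutting Plane Method Beats the 1/ε Rate in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Large margin training with hidden variables requires minimizing a regularized non-convex risk. For this task Do and Artières proposed a cutting plane algorithm and proved that its approximation gap falls below $\epsilon$ in $O(1/\epsilon)$ iterations. We show that this rate is not tight in any fixed dimension. For the same algorithm, under the same assumption, $\tilde O(\epsilon^{-1+2^{-d}})$ iterations suffice in dimension $d$. More precisely, only $\tilde O(\epsilon^{-1+2^{1-k}})$ iterations can have at most $k$ active cutting planes, and this exponent is optimal for every $k\ge2$. The hidden factors are polynomial in $k$, $d$ and $\log(1/\epsilon)$. Our lower bounds also show that the worst-case exponent in dimension $d$ is $1-2^{-\Theta(d)}$.

## 1. Introduction

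Cutting plane methods are a standard tool for training large margin models (Joachims, 2006; Teo et al., 2007). They replace the risk by a maximum of affine functions, minimize the regularized approximation, and add a plane at the minimizer. Training ends when the best observed objective value is within $\epsilon$ of the minimum of the approximation.

With hidden variables, such as the states of a Hidden Markov Model (HMM), the risk is no longer convex, and a tangent plane may lie above it. Do and Artières (2009) introduced a rule for correcting such planes. Their Theorem 3.1 bounds the number of iterations by

$$T\le T_0+8\kappa-2,\qquad \kappa=\frac{G^2}{\lambda\epsilon}. \tag{1}$$

Here $\lambda$ is the regularization parameter, $G$ bounds the slopes of the planes, and $T_0$ depends on the starting point. They observed much faster convergence in their experiments.

The proof of (1) considers one iteration at a time. We study instead how quickly the set of active planes can be renewed. Our contributions are:

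- A bound $T=O(d^6\log^2(2d\kappa)\,\kappa^{1-2^{-d}})$ for the unmodified algorithm in dimension $d$, with no additional assumption on the risk. It is the case $k=d+1$ of a bound with exponent $1-2^{1-k}$ on the number of iterations with at most $k$ active planes (Theorem 3.1).
- Smooth Lipschitz risks showing that the exponent $1-2^{1-k}$ is optimal for every $k\ge2$, and that the saving in the exponent of $T$ must decay exponentially with $d$ (Theorem 4.1).

We first recall the learning problem and the known rates. We then describe the algorithm and analyze its convergence. Finally we construct the worst-case risks.

## 2. Large Margin Learning and Non-Convex Risks

### 2.1. The Learning Problem

We consider

$$\min_{w\in\mathbb R^d}\ f(w)=\frac\lambda2\|w\|^2+R(w).$$

In large margin learning from pairs $(x^i,y^i)$, the risk is

$$R(w)=\sum_i\max_y\big(F(x^i,y,w)+\Delta(y^i,y)-F(x^i,y^i,w)\big),$$

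where $\Delta$ is a loss and the score $F$ is a maximum or a softmax over hidden states. The subtracted scores make $R$ non-convex. As in (Do & Artières, 2009), the analysis does not use this particular form.

### 2.2. Known Convergence Rates

For convex risks, the $O(\kappa)$ rate is due to Teo et al. (2007). Saha et al. (2009) showed that it is tight, using a dimension proportional to the number of iterations. Linear rates are known for smooth convex risks (Smola et al., 2007). They are also known for closely related methods under polyhedral or piecewise smooth structure (Lacoste-Julien & Jaggi, 2015; Lin & Zhang, 2026). All these results rely on convexity.

For non-convex risks, Do and Artières (2012) obtained the $O(\kappa)$ rate for a limited memory method. We know of no better general bound for their algorithms. The classical packing argument for Kelley's method (see Lan, 2022) does depend on the dimension, but here it gives order $\kappa^{d/2}$, which improves on (1) only for $d=1$.

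Like (1), our results concern the approximation gap. For a convex risk this gap bounds the suboptimality. For a non-convex risk it is a stopping criterion, and we do not claim that it certifies stationarity. Finding stationary points deterministically is a much harder task (Jordan et al., 2023; Kornowski, 2026).

## 3. Non-Convex Optimization Algorithm

Iteration $t$ stores a plane $c_t(w)=\langle a_t,w\rangle+b_t$. We write

$$q_t(w)=\frac\lambda2\|w\|^2+c_t(w),\qquad g_t=\max_{j\le t}q_j .$$

**Algorithm 1** (Do & Artières, 2009). Given $w_1,\lambda,\epsilon$, repeat for $t=1,2,\dots$

1. Compute a (sub)gradient $a$ of $R$ at $w_t$, and set $c(w)=R(w_t)+\langle a,w-w_t\rangle$.
2. Let $w_t^*$ minimize $f$ among $w_1,\dots,w_t$.
3. If $c(w_t^*)>R(w_t^*)$, there is a *conflict*. In that case, shift $c$ so that $\frac\lambda2\|w_t\|^2+c(w_t)=f(w_t^*)$. If the conflict persists, change the slope to $-\lambda w_t^*$, keeping the value at $w_t$.
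4. Set $c_t=c$, $w_{t+1}=\operatorname{argmin}g_t$ and $v_t=\min g_t$.
5. If $gap_t=f(w_t^*)-v_t\le\epsilon$, return $w_t^*$.

As in (1), we assume only that $\|a_t\|\le G$ for all $t$. The values $v_t$ are nondecreasing and the gaps are nonincreasing. With or without a conflict,

$$q_t(w_t)\ge f(w_t^*). \tag{2}$$

The upper bound uses no other property of steps 1 and 3.

### Active Planes

A dual solution at iteration $t$ is a probability vector $\alpha^t$, supported on indices $j\le t$ with $q_j(w_{t+1})=v_t$, such that $\sum_j\alpha^t_ja_j=-\lambda w_{t+1}$. It follows that $\|w_{t+1}\|\le G/\lambda$ and

$$\sum_j\alpha_j^tq_j(w)=v_t+\frac\lambda2\|w-w_{t+1}\|^2\qquad\text{for all }w. \tag{3}$$

For each $t$ we fix a dual solution of smallest support, and call plane $j$ *active* at $t$ if $\alpha_j^t>0$. An iteration is *$k$-sparse* if it has at most $k$ active planes. Let $T_k$ be the number of $k$-sparse iterations. By Carathéodory's theorem, the total number of iterations is $T=T_{d+1}$.

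### Convergence Analysis

Lemma 3.1 limits the size of a nearly triangular matrix of low rank. Lemma 3.2 collects properties of the slacks of the planes. Lemma 3.3 combines the two to bound the number of renewals of the active planes, and Theorem 3.1 follows by induction.

Volume arguments such as the one in Lemma 3.1 are classical for cutting plane methods. The idea of testing past iterates against the few currently active constraints is familiar from low-dimensional linear programming (Clarkson, 1995).

**Lemma 3.1.** *Let $M$ be an $m\times m$ matrix of rank at most $n$, with entries bounded by $K$ in absolute value. If $|M_{ii}|\ge1$ for all $i$, and $|M_{il}|\le1/(2n)$ for all $l>i$, then $m\le n\log_2(2nK)$.*

*Proof.* Let $E$ be the span of the columns $M_1,\dots,M_m$. Put $B=E\cap[-1,1]^m$ and $\delta=1/(2n)$. For $0\le i\le m$, define the symmetric convex body

$$C_i=\operatorname{conv}\big(\delta B\cup\{\pm M_l:l>i\}\big)\subset E .$$

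Fix $i\ge1$. Let $\omega>0$ be the Euclidean norm of the $i$-th coordinate functional on $E$, and let $Z$ be the section of $C_i$ on which that coordinate vanishes.

On $C_i$, the $i$-th coordinate is at most $\delta$ in absolute value. By the Brunn–Minkowski inequality, the central section of a symmetric convex body is the largest among parallel sections. Hence $\operatorname{vol}C_i\le(2\delta/\omega)\operatorname{vol}Z$.

The body $C_{i-1}$ contains the double cone with base $Z$ and apexes $\pm M_i$. Hence $\operatorname{vol}C_{i-1}\ge\frac{2}{n\omega}\operatorname{vol}Z\ge2\operatorname{vol}C_i$. Since $C_m=\delta B$ and $C_0\subset KB$, we get $2^m\le(K/\delta)^n$. □

By (2),

$$gap_2\le q_2(w_2)-\min q_2=\frac{\|\lambda w_2+a_2\|^2}{2\lambda}\le\frac{2G^2}\lambda. \tag{4}$$

For $\gamma>0$, define the *phase*

$$P(\gamma)=\{t\ge3:\ gap_t>\gamma,\ gap_{t-1}\le2\gamma\}.$$

It is an interval of integers. Fix a nonempty phase $P=P(\gamma)$ and put $\kappa_\gamma=G^2/(\lambda\gamma)$. By (4), $\kappa_\gamma>1/2$. After multiplying $w$ by $\sqrt{\lambda/\gamma}$ and dividing all function values by $\gamma$, we may assume $\lambda=\gamma=1$ and $G^2=\kappa_\gamma$.

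In these units we define slacks, a clock and rescaled weights:

$$S_{j,s}=v_{s-1}-q_j(w_s),\qquad \tau_t=18\kappa_\gamma v_t,\qquad \pi_j^t=18\kappa_\gamma\alpha_j^t .$$

Since $S_{j,s}=(v_{s-1}-\frac12\|w_s\|^2)-\langle a_j,w_s\rangle-b_j$, the matrix $S$ has rank at most $n:=d+2$. By definition, $S_{j,s}\ge0$ if $j<s$, and $S_{j,t+1}=0$ if $j$ is active at $t$.

**Lemma 3.2.** *For all $j$ and all $s,t\in P\cup\{\min P-1\}$,*

$$|S_{j,s+1}-S_{j,t+1}|\le\sqrt{|\tau_s-\tau_t|}<\sqrt{18\kappa_\gamma}. \tag{5}$$

*For all $s,t\in P$,*

$$\sum_{j\le t}\pi_j^tS_{j,s}\le\tau_{s-1}-\tau_t. \tag{6}$$

*Finally, for every $t\in P$ we have $S_{t,t}<-1$ and $\tau_t-\tau_{t-1}>1$, and plane $t$ is active at $t$.*

*Proof.* For (5), let $s<t$ and $D=v_t-v_s$. Then $0\le D\le gap_s-gap_t<1$. Identity (3) for iteration $s$, evaluated at $w_{t+1}$, gives $\|w_{t+1}-w_{s+1}\|^2\le2D$. Both points lie in the ball of radius $G$, on which $q_j$ is $2G$-Lipschitz. Since $D<1<2G^2$,

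$$|S_{j,s+1}-S_{j,t+1}|\le D+2G\sqrt{2D}\le3G\sqrt{2D}=\sqrt{\tau_t-\tau_s}.$$

Inequality (6) follows from (3) evaluated at $w_s$.

By (2), $S_{t,t}\le v_t-f(w_t^*)<-1$. As $S_{t,t+1}\ge0$, (5) gives $\tau_t-\tau_{t-1}>1$. For $s=t$, the right side of (6) is negative, while every term with $j<t$ is nonnegative. Hence $\pi^t_t>0$. □

In particular, $P$ is finite. Fix $k\ge2$. For a nonempty interval $I=\{a,\dots,b\}\subset P$, let $N(I)$ be the number of its $k$-sparse iterations, and let

$$X(I)=\tau_b-\tau_{a-1}>1 .$$

Both quantities are additive over partitions into intervals.

The *order* of $I$ is the largest number of planes with index in $I$ that are active at a single $k$-sparse iteration of $I$. It is zero if there is no such iteration. The order is at most $k$, and by Lemma 3.2 it is zero only if $N(I)=0$. Put

$$\Lambda_\gamma=3kn^2\log_2(72n^2\kappa_\gamma).$$

**Lemma 3.3.** *Let $I$ have order at most $h$, where $1\le h\le k$. One can delete $m\le\Lambda_\gamma\sqrt{X(I)}-1$ iterations from $I$ so that every remaining interval has order at most $h-1$. If $h=k$, then also $m\le\Lambda_\gamma-1$.*

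*Proof.* Set $t_0=a-1$. Let $t_i$ be the first $k$-sparse iteration of $I$ after $t_{i-1}$ at which $h$ planes with index greater than $t_{i-1}$ are active. Continue as long as possible, and delete the resulting iterations $t_1<\dots<t_m$. The remaining intervals have order at most $h-1$. It remains to bound $m$.

Since $I$ has order at most $h$, all planes of $I$ that are active at $t_i$ have index in $(t_{i-1},t_i]$. Let $\beta_i$ be their total weight under $\pi^{t_i}$. Let $j_i$ be the heaviest of them, so that its weight is at least $\beta_i/k$. Define

$$M_{il}=S_{j_i,j_l},\qquad y_i=\sqrt{\tau_{t_i}-\tau_{a-1}}\in[1,\sqrt{X(I)}].$$

The matrix $M$ has rank at most $n$, and its diagonal entries are below $-1$. By (5) and $S_{j_i,t_i+1}=0$, its entries are bounded in absolute value by $K=\sqrt{18\kappa_\gamma}$.

Apply (6) with $t=t_i$ and $s=a$. The terms with $j<a$ are nonnegative, and every active plane satisfies $S_{j,a}\ge-y_i$ by (5). Thus $-\beta_iy_i\le-y_i^2$, that is,

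$$\beta_i\ge y_i. \tag{7}$$

Now apply (6) with $t=t_i$ and $s=j_l$, where $l>i$. Since $j_l>t_i$, all terms are nonnegative. Keeping only the term $j=j_i$ gives

$$0\le M_{il}\le\frac{k\,(y_l^2-y_i^2)}{\beta_i}. \tag{8}$$

Cover $[1,\sqrt{X(I)}]$ by at most $6kn\sqrt{X(I)}-1$ windows of length $1/(6kn)$. If $i<l$ and $y_i,y_l$ lie in the same window, then $y_l\le2y_i$, and (7) and (8) give

$$0\le M_{il}\le3k(y_l-y_i)\le\frac1{2n}.$$

By Lemma 3.1, applied to the corresponding principal submatrix, each window contains at most $n\log_2(2nK)=\Lambda_\gamma/(6kn)$ of the $y_i$. This number is at least one, so the first bound follows.

If $h=k$, every plane active at $t_i$ belongs to $I$, and so $\beta_i=18\kappa_\gamma$. Group the values $y_i^2\in(0,18\kappa_\gamma)$ into $2kn$ windows of equal length. Within a window, (8) again gives $M_{il}\le1/(2n)$. Hence $m\le\Lambda_\gamma/3\le\Lambda_\gamma-1$. □

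**Theorem 3.1.** *Let $\kappa=G^2/(\lambda\epsilon)\ge1$. For every risk on $\mathbb R^d$, every starting point and every $k\ge2$, Algorithm 1 satisfies*

$$T_k\le3+2250\,k^2(d+2)^4\,\log_2^2\!\big(72(d+2)^2\kappa\big)\;\kappa^{\,1-2^{1-k}}.$$

*In particular, it reaches an approximation gap of at most $\epsilon$ after*

$$T=O\big(d^6\log^2(2d\kappa)\;\kappa^{\,1-2^{-d}}\big)$$

*iterations, where the implied constant is absolute.*

*Proof.* We first work within one phase. We claim that an interval $I$ of order at most $h$, with $1\le h\le k-1$, satisfies

$$N(I)\le(2\Lambda_\gamma)^{2-2p}X(I)^{1-p},\qquad p=2^{-h}. \tag{9}$$

For $h=1$, Lemma 3.3 deletes every $k$-sparse iteration, which proves (9).

For $h\ge2$, regard each deleted iteration as an interval of order at most one. Then $I$ is partitioned into at most $2\Lambda_\gamma\sqrt{X(I)}$ intervals $I_i$ of order at most $h-1$. By induction and concavity,

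$$N(I)\le(2\Lambda_\gamma)^{2-4p}\sum_iX(I_i)^{1-2p}\le(2\Lambda_\gamma)^{2-4p}\big(2\Lambda_\gamma\sqrt{X(I)}\big)^{2p}X(I)^{1-2p},$$

which is (9).

Now let $p=2^{1-k}$. The last part of Lemma 3.3 partitions the whole phase into at most $2\Lambda_\gamma$ intervals of order at most $k-1$. Since $X(P)<18\kappa_\gamma$, (9) and concavity give

$$N(P(\gamma))\le(2\Lambda_\gamma)^{2-p}(18\kappa_\gamma)^{1-p}\le72\Lambda_\gamma^2\kappa_\gamma^{1-p}.$$

Return to the original units. Group the non-final iterations $t\ge3$ by the integer $i\ge0$ for which $2^i\epsilon<gap_t\le2^{i+1}\epsilon$. All iterations of group $i$, except possibly the first, belong to $P(2^i\epsilon)$. By (4), the group is empty unless $2^{-i}\kappa>1/2$. It therefore contains at most $73\Lambda_\epsilon^2(2^{-i}\kappa)^{1-p}$ iterations that are $k$-sparse. As $p\le1/2$,

$$T_k\le3+73\Lambda_\epsilon^2\kappa^{1-p}\sum_{i\ge0}2^{-i/2}\le3+250\Lambda_\epsilon^2\kappa^{1-p}.$$

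This is the stated bound. The bound on $T$ is the case $k=d+1$. □

## 4. Worst-Case Risks

We now show that the halving of the saving at each step of the induction (9) cannot be avoided. The construction has several levels. At each level, a sequence of planes pushes one block of coordinates toward the origin in unit steps. Each of these planes also turns the next block toward a new direction, in which the next level can start again.

Fix $k\ge2$ and an even integer $\ell\ge2$, and put

$$J=k-1,\qquad \varphi=\frac{\ell+2}{2\ell+2}.$$

Implied constants in this section depend only on $k$ and $\ell$.

### Directions

The directions must change slowly and yet remain separated. We obtain them from a space-filling curve.

**Lemma 4.1.** *There is a power of two $\zeta\le1/8$, depending only on $\ell$, with the following property. For every power of two $m\ge2$, there is a sequence of unit vectors $e(0),e(1),\ldots\in\mathbb R^{\ell+1}$ of period $m^\ell$ such that, for $s\ne s'$ and $\delta=1-\langle e(s),e(s')\rangle$,*

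$$2m^2\delta\le\tfrac12|s-s'|,\qquad |s-s'|+m^{\ell+2}\delta\ge8\zeta m^\ell. \tag{10}$$

*Proof.* Moore's closed version of the Hilbert curve (Moore, 1900; see Sagan, 1994) enumerates $\{0,\dots,m-1\}^2$ cyclically, with two properties. Consecutive points are adjacent, and every aligned block of $4^h\le m^2$ consecutive points fills a $2^h\times2^h$ square.

The points at times $s\ne s'$ have squared distance at most $32|s-s'|$. This is clear if $|s-s'|>m^2$. Otherwise take the least $h$ with $4^h\ge|s-s'|$. The two points lie in equal or consecutive blocks, so their squared distance is at most $8\cdot4^h$.

Let the first two coordinates of $z(s)\in\{0,\dots,m-1\}^\ell$ follow this curve. If $\ell\ge4$, let the remaining coordinates be vertex number $\lfloor s/m^2\rfloor$ along a Hamiltonian cycle of the grid $\{0,\dots,m-1\}^{\ell-2}$. Such a cycle exists because $m$ is even. These coordinates contribute at most $1$ to the squared distance if $|s-s'|\le m^2$, and at most $\ell m^2$ in all cases.

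Thus $z$ has period $m^\ell$, is injective on a period, and satisfies $\|z(s)-z(s')\|^2\le17\ell|s-s'|$.

Put $x=z/(16\ell m)$ and $e=(x,\sqrt{1-\|x\|^2})$. Since $\|x\|\le1/2$,

$$\tfrac12\|x(s)-x(s')\|^2\le\delta\le\|x(s)-x(s')\|^2 .$$

The upper estimate gives the first inequality in (10). The lower estimate gives $m^2\delta\ge1/(512\ell^2)$ when $0<|s-s'|<m^\ell$. So the second inequality holds for any $\zeta\le1/(4096\ell^2)$. □

### A Sequence of Projections

Let $r_1$ be a large power of $2^{(2\ell+2)^J}$, and let $N_1=r_1/4$. For $1\le j<J$, define

$$m_j=r_j^{1/(2\ell+2)},\qquad r_{j+1}=m_j^{\ell+2}=r_j^\varphi,\qquad \sigma_j=\frac{2r_{j+1}}{r_j},\qquad N_{j+1}=\zeta m_j^\ell .$$

All these numbers are powers of two. They satisfy $N_j\le r_j/4$, $r_j/r_{j+1}=m_j^\ell$ and $\sigma_jr_{j+1}=2m_j^2$. Since $\varphi<1$, for large $r_1$ we also have

$$N_J\ge4,\qquad N_j\ge4^{J+1}m_j^\ell\quad\text{and}\quad r_j\ge2^Jr_{j+1}\quad(j<J). \tag{11}$$

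Write $w=(u_1,\dots,u_J)$, with $u_1\in\mathbb R$ and $u_j\in\mathbb R^{\ell+1}$ for $j\ge2$. Let $o=(2r_1,0,\dots,0)$ and $Q(w)=\frac12\|w-o\|^2$.

A *word* is a sequence of integers $(s_1,\dots,s_j)$ with $1\le j\le J$ and $0\le s_i\le N_i$. A *leaf* is a word of length $J$. Given a leaf $s$, let $e_0=1$, and for $1\le j<J$ let $e_j$ be the vector $e(s_j)$ of Lemma 4.1 with $m=m_j$. Define the affine functions

$$B_j^s(w)=\langle e_{j-1},u_j\rangle-r_j+s_j+\sigma_j\big(r_{j+1}-\langle e_j,u_{j+1}\rangle\big),\qquad A_j^s=\sum_{i\le j}B_i^s .$$

Here and below, terms involving $\sigma_J$ or $m_J$ are omitted. The function $A_j^s$ depends only on the word $(s_1,\dots,s_j)$. Its gradient has norm at most $J$, and its coefficient on $u_1$ is one.

Let $p^s=(\rho_1e_0,\dots,\rho_Je_{J-1})$, where the $\rho_j$ are defined from $j=J$ downward by

$$r_j-\rho_j=s_j+\sigma_j(r_{j+1}-\rho_{j+1}).$$

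All the $B_j^s$ vanish at $p^s$. Downward induction gives $0\le r_j-\rho_j\le N_j+m_j^2\le r_j/2$. Hence $\rho_j\in[r_j/2,r_j]$ and $\|p^s-o\|\le3r_1$.

Finally, let $\nu_1=2r_1-\rho_1$ and $\nu_{j+1}=\sigma_j\nu_j-\rho_{j+1}$. Induction gives $r_j\le\nu_j\le2^jr_j$, so the $\nu_j$ are nonincreasing by (11). Direct computation gives

$$\nabla\Big(Q+\sum_{i\le J}\nu_iB_i^s\Big)(p^s)=0,\qquad \sum_{i\le j}\nu_iB_i^s=\nu_jA_j^s+\sum_{i<j}(\nu_i-\nu_{i+1})A_i^s. \tag{12}$$

Therefore $p^s$ minimizes $Q$ subject to the $J$ constraints $A_1^s,\dots,A_J^s\le0$.

**Lemma 4.2.** *Let $s,s'$ be leaves. If $(s_1,\dots,s_j)$ is lexicographically smaller than $(s'_1,\dots,s'_j)$, then $A_j^s(p^{s'})\le0$.*

*Proof.* Primes denote the quantities attached to $s'$. Put $\delta_i=1-\langle e_i,e_i'\rangle\in[0,2]$. For any two leaves, subtracting $B_j^{s'}(p^{s'})=0$ gives

$$B_j^s(p^{s'})=-\rho_j'\delta_{j-1}+s_j-s_j'+\sigma_j\rho'_{j+1}\delta_j. \tag{13}$$

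We prove the lemma by induction on $j$, together with the inequality

$$A_j^s(p^{s'})-\tfrac12r_{j+1}\delta_j\le-4N_{j+1}\qquad(j<J). \tag{14}$$

Suppose first that the first $j-1$ letters agree. Then $A_{j-1}^s(p^{s'})=0$ and $\delta_{j-1}=0$. By (13) and the first part of (10),

$$A_j^s(p^{s'})\le s_j-s_j'+2m_j^2\delta_j\le-\tfrac12(s_j'-s_j)<0 .$$

The second part of (10) now gives (14).

Otherwise (14) holds for $j-1$. Using (13), $\rho_j'\ge r_j/2$ and (11), we get

$$A_j^s(p^{s'})\le-4N_j+N_j+4m_j^2\le-2N_j .$$

This is negative, and it is at most $-4N_{j+1}$ if $j<J$. □

Now list the words whose letters all satisfy $s_i\ge N_i/2$. Use lexicographic order, with each word placed before its extensions. Let $H_1,\dots,H_M$ be the corresponding functions $A_j^s$. Let $x_t$ minimize $Q$ subject to $H_1,\dots,H_t\le0$, and put $x_0=o$.

If the $t$-th word is a leaf $s$, then $x_t=p^s$ by Lemma 4.2 and (12), with at most $J$ nonzero multipliers. The last word is a leaf, so all these problems are feasible and $\|x_t-o\|\le3r_1$.

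**Lemma 4.3.** *For $1\le t\le M$, we have $1\le H_t(x_{t-1})\le6Jr_1$.*

*Proof.* The upper bound follows from $H_t(x_t)\le0$ and $\|x_t-x_{t-1}\|\le6r_1$. For the lower bound, let the $t$-th word be $(s_1,\dots,s_j)$, and write $x=x_{t-1}$.

If $s_j>N_j/2$, the preceding word is a leaf $s'$ that begins with $(s_1,\dots,s_{j-1},s_j-1)$. Then $x=p^{s'}$, and (13) gives $H_t(x)\ge1$.

If $s_j=N_j/2$, consider the unlisted leaf $\bar s=(s_1,\dots,s_{j-1},0,\dots,0)$, with its point $p=p^{\bar s}$ and its multipliers $\nu_i$. Every earlier listed word either is a prefix of $\bar s$ or first differs from $\bar s$ by a smaller letter. Thus $p$ satisfies all earlier constraints, and $Q(x)\le Q(p)$.

Let $\mathcal L=Q+\sum_{i\le j}\nu_iB_i^{\bar s}$. The constraints $A_i^{\bar s}\le0$ with $i<j$ have already been imposed, so (12) gives

$$\mathcal L(x)\le Q(p)+\nu_jA_j^{\bar s}(x).$$

The quadratic $\mathcal L$ has identity Hessian, and $\mathcal L(p)=Q(p)$. Hence $\mathcal L(x)\ge Q(p)-\frac12\|\nabla\mathcal L(p)\|^2$.

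If $j=J$, this gradient is zero and $A_j^{\bar s}(x)\ge0$. If $j<J$, the gradient vanishes in the first $j$ blocks. It has norm $\nu_{j+1}$ in block $j+1$, and norm $\rho_i$ in each later block $i$. Its squared norm is therefore at most $2\cdot4^Jr_{j+1}^2$, and

$$A_j^{\bar s}(x)\ge-4^Jr_{j+1}^2/r_j=-4^Jm_j^2\ge-N_j/4 .$$

For $j<J$, the integer $N_j/2$ is a multiple of the period $m_j^\ell$. So in both cases $H_t=A_j^{\bar s}+N_j/2$, and $H_t(x)\ge N_j/4\ge1$. □

### Lower Bound

**Theorem 4.1.** *Let $k\ge2$, let $\ell\ge2$ be even, and let $d\ge1+(k-2)(\ell+1)$. For all $\lambda,G,\epsilon>0$ with $\kappa=G^2/(\lambda\epsilon)$ sufficiently large, there are a $C^\infty$, $G$-Lipschitz risk on $\mathbb R^d$ and a starting point such that Algorithm 1 uses slopes of norm at most $G$ and*

$$T\ge T_k=\Omega\Big(\kappa^{\,1-\frac12\left(\frac{\ell+2}{2\ell+2}\right)^{k-2}}\Big).$$

*Proof.* Extra coordinates can be left unused, so we work in the space above. We first take $\lambda=1$. Put $U=24Jr_1^2$ and, for $1\le t\le M$,

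$$q_1=Q,\qquad q_{t+1}=Q+\theta_tH_t,\qquad \theta_t=\frac{U-Q(x_{t-1})}{H_t(x_{t-1})}.$$

Since $Q(x_{t-1})\le\frac92r_1^2$, Lemma 4.3 gives $3r_1\le\theta_t\le U$. Each $q_t$ is therefore $\frac12\|w\|^2$ plus an affine function with slope $O(U)$.

Let $\mu_i\ge0$ be multipliers for $x_t$, so that $x_t-o+\sum_{i\le t}\mu_i\nabla H_i=0$. The first coordinate of this equation shows that $\sum_i\mu_i\le3r_1$. Hence the weights $\alpha_{i+1}=\mu_i/\theta_i$ sum to at most one. Give the remaining weight to $q_1$.

These weights certify that $x_t$ minimizes $\max(q_1,\dots,q_{t+1})$, with value $Q(x_t)$. If the $t$-th word is a leaf, we can choose them with at most $J+1=k$ nonzero entries.

Set $w_{t+1}=x_{t-1}$ for $1\le t\le M$. These points are distinct by Lemma 4.3, and $q_t(w_t)=U$ for $2\le t\le M+1$. Obtain $w_1$ from $x_M$ by decreasing the first coordinate until $Q(w_1)=U-1$. This decreases every $H_t$, so

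$$q_t(w_1)\le U-1\qquad(1\le t\le M+1). \tag{15}$$

Moreover $\|w_1\|=O(r_1)$, and $w_1$ is at distance at least $3r_1$ from the other points.

We now interpolate. Let $\chi$ be a smooth bump function, supported in the unit ball and equal to one near the origin. Take $\eta_1=1$, and take the other $\eta_t\in(0,1]$ so small that the balls of radius $\eta_t$ around the $w_t$ are disjoint. Define

$$R(w)=U-\tfrac12\|w\|^2+\sum_{t=1}^{M+1}\chi\Big(\frac{w-w_t}{\eta_t}\Big)\big(q_t(w)-U\big),$$

and cut it off smoothly, at scale $r_1$, outside a ball of radius $O(r_1)$ containing all the bumps.

On the $t$-th small ball, $|q_t-U|=O(U\eta_t)$. Hence $R$ is $G_0$-Lipschitz for some $G_0=O(U)$. We take $G_0\ge\|w_1\|$, so that by induction $G_0$ also bounds any slope $-w_t^*$ that the algorithm might use.

We have $f=q_t$ near $w_t$. By induction, Algorithm 1 follows the prescribed sequence for $M+1$ iterations: its best point remains $w_1$, (15) excludes conflicts, and its gap is at least $U-1-\frac92r_1^2>U/2$. With $\epsilon=U/2$, we have $G_0^2/\epsilon\le Cr_1^2$ for a constant $C$. Counting the listed leaves gives

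$$T_k\ge\prod_{j=1}^J\frac{N_j}2=\Omega\Big(r_1\prod_{j<J}\frac{r_j}{r_{j+1}}\Big)=\Omega\Big(\frac{r_1^2}{r_J}\Big)=\Omega\Big((r_1^2)^{1-\varphi^{k-2}/2}\Big).$$

Given $\kappa$, choose the largest admissible $r_1$ with $Cr_1^2\le\kappa$. The admissible values form a geometric progression, so $r_1^2=\Omega(\kappa)$. Rescaling the variable and the function values gives the prescribed $\lambda$ and $\epsilon$, with slopes at most $G$. □

As $\ell$ grows, the exponent in Theorem 4.1 tends to $1-2^{1-k}$. Thus no bound of the form $T_k\le C(d,k)\,\kappa^{a}$ with $a<1-2^{1-k}$ holds in all dimensions, whatever the factor $C(d,k)$. In this sense the exponent of Theorem 3.1 is optimal for every $k\ge2$.

Taking $\ell=2$ and $k=2+\lfloor(d-1)/3\rfloor$ instead gives a lower bound in terms of the dimension.

**Corollary 4.1.** *For fixed $d$ and $\kappa\to\infty$, the worst-case number of iterations of Algorithm 1 is*

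$$\Omega_d\Big(\kappa^{\,1-\frac12(2/3)^{\lfloor(d-1)/3\rfloor}}\Big)\qquad\text{and}\qquad O_d\Big(\kappa^{\,1-2^{-d}}\log^2\kappa\Big).$$

## 5. Conclusion

We improved the $O(1/\epsilon)$ bound for the non-convex cutting plane algorithm by a power of $\epsilon$ in every fixed dimension, without changing the algorithm or its assumption. The exponent is optimal as a function of the number of active planes, and it equals $1-2^{-\Theta(d)}$ as a function of the dimension. In particular, the logarithmic behavior seen in experiments is not a worst-case guarantee, even in dimension one.

The improvement is asymptotic: because of the factors depending on $d$, it is numerically better than (1) only for very small $\epsilon$. The two exponents in Corollary 4.1 agree for $d=1$, and the exact exponent for each $d\ge2$ remains open.
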